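\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Short Proof of Near Consistency\\ in Streaming Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Importance sampling estimates posterior expectations from weighted particles, whose number grows with the length of the stream. Koppel, Bedi, Sadler and Elvira prune the particles online by projecting their kernel mean embedding, and their main theorem bounds the resulting bias in terms of the compression budget. We give a self-contained proof that consists of two applications of the identity $1=U(2-U)+(1-U)^2$, where $U$ is the ratio of the estimated normalizing constant to the true one. It needs no tail bound, Gram matrix computation or covering number. It also gives a stronger conclusion: the bias is controlled by the \emph{average} of the budgets rather than their sum. The original statement for constant budgets omits an approximation constant that is present in the lemma from which it is derived. We keep this constant, and show by example that it is needed.
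\end{abstract}

\section{Introduction}\label{sec:intro}

Posterior distributions are often known only up to a normalizing constant. Importance sampling (IS) handles this by drawing particles from a proposal and forming a weighted average. With $N$ particles, its bias over bounded test functions is $\cO(1/N)$ \cite{agapiou}. If the test function is not known in advance, however, all $N$ particles must be stored.

Koppel, Bedi, Sadler and Elvira \cite{koppel} proposed Compressed Kernelized IS (CKIS) to reduce this cost. The weighted sample is embedded in a reproducing kernel Hilbert space (RKHS). After the $n$-th draw, particles are discarded for as long as the embedding moves by at most a budget $\epsilon_n$. Their main result \cite[Theorem 1]{koppel} bounds the bias for geometric and for constant budgets, and expresses the second bound in terms of a memory parameter.

The proof in \cite{koppel}, which is the only one we know of, has three parts. The bias of uncompressed IS is bounded as in \cite{agapiou}, by splitting on the event that the total weight is small and applying the Cauchy--Schwarz inequality and a tail bound. The projection errors are then summed. Finally, memory is treated by a separate model order theorem, which rests on least-squares computations and a covering number estimate from \cite{engel}.

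{\noindent\bf Contributions.} We observe that the sampling error and the compression error have the same form. Each is a bounded ratio whose denominator is the total weight and whose numerator is easy to control. One algebraic identity clears this denominator in both, and leaves a remainder bounded by the variance of a sample mean (Lemma \ref{lem:main}). The main theorem follows by substitution (Theorem \ref{thm:main}). It does not require the model order theorem, because in its range of sample sizes the memory constraint holds by counting.

The shorter argument replaces the term $\sum_{n\le N}\epsilon_n$ of \cite{koppel} by a multiple of $N^{-1}\sum_{n\le N}\epsilon_n$. Hence the bound for a constant budget no longer grows along the stream. One correction to the statement is necessary: the constant $G$ of \cite[Assumption 3]{koppel} must appear for constant budgets as well as for geometric ones (Section \ref{sec:example}).

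{\noindent\bf Additional Context.} The split into sampling and compression errors, and the summation of projection errors, are taken from \cite{koppel}. The identity we use is classical. Exact finite expansions of a ratio estimator go back at least to Hartley and Ross \cite{hartley} and Koop \cite{koop}. The same second-order expansion of a reciprocal is used for particle models in the appendix of \cite{chan}, and a related lemma on the bias of ratios is in \cite{cardoso}. The leading term of the bias of uncompressed IS is studied in \cite{deligiannidis} and \cite[Appendix F.3]{shin}. We claim no novelty for the identity or for the $\cO(1/N)$ rate. Our contribution is to apply the identity to the compression error as well, which reduces the whole theorem to it.

\section{Importance Sampling Preliminaries}\label{sec:is}

Let $q=\widetilde q/Z$ be a probability density on $\cX\subset\mathbb{R}^p$, with $0<Z<\infty$. The quantity of interest is $I(\phi):=\int\phi(\x)q(\x)\,d\x$. Particles $\x_1,\x_2,\dots$ are drawn independently from a density $\pi$ that is positive wherever $q$ is, and are weighted by $g:=\widetilde q/\pi$. Thus $\E[g(\x_n)\phi(\x_n)]=Z\,I(\phi)$. The self-normalized estimator is
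\begin{equation}\label{eq:snis}
I_N(\phi):=\frac1{S_N}\sum_{n=1}^N g(\x_n)\phi(\x_n),\quad S_N:=\sum_{n=1}^N g(\x_n).
\end{equation}
Any ratio with denominator $S_N$ is set to zero when $S_N=0$. Define
\begin{equation*}
w_n:=\frac{g(\x_n)}{Z},\quad \rho:=\E[w_1^2],\quad U:=\frac{S_N}{NZ}=\frac1N\sum_{n=1}^N w_n .
\end{equation*}
The $w_n$ are independent and identically distributed with mean one, so
\begin{equation}\label{eq:var}
\E[(1-U)^2]=\frac{\rho-1}{N}\le\frac{\rho}{N}.
\end{equation}

\section{Compressing the Particle Stream}\label{sec:ckis}

We recall the CKIS algorithm of \cite{koppel}.

\subsection{Embedding the Particles}
Let $\cH$ be the RKHS of a kernel $\kappa$ on $\cX$, so that $f(\x)=\langle f,\kappa(\x,\cdot)\rangle$ for $f\in\cH$. Let $\cF$ be its unit ball. The unnormalized mean embedding \cite{sriperumbudur} of the full sample is
\begin{equation*}
\gamma_N:=\sum_{n=1}^N g(\x_n)\kappa(\x_n,\cdot).
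\end{equation*}
A \emph{dictionary} $\D$ is a finite collection of particles. We write $\cH_{\D}$ for the span of $\{\kappa(\bd,\cdot):\bd\in\D\}$ and $\mathcal{P}_{\D}$ for the orthogonal projection onto it.

\subsection{Pruning the Dictionary}
CKIS starts from $\beta_0=0$ and $\D_0=\emptyset$. At step $n$ it forms
\begin{equation}\label{eq:update}
\tilde\beta_n=\beta_{n-1}+g(\x_n)\kappa(\x_n,\cdot)
\end{equation}
and selects $\D_n\subset\D_{n-1}\cup\{\x_n\}$ such that
\begin{equation}\label{eq:project}
\beta_n=\mathcal{P}_{\D_n}\tilde\beta_n,\qquad \|\beta_n-\tilde\beta_n\|_{\cH}\le\epsilon_n .
\end{equation}
The selection uses destructive matching pursuit \cite{vincent,polk}. Beginning with $\D=\D_{n-1}\cup\{\x_n\}$, it repeatedly deletes the particle $\bd$ that minimizes $\dist(\tilde\beta_n,\cH_{\D\setminus\{\bd\}})$, until $\D$ is empty or this minimum exceeds $\epsilon_n$.\footnote{This is the deletion error analyzed in \cite[Appendix B]{koppel}. The pseudocode there measures the error before the weights are refitted. Both versions satisfy \eqref{eq:project}.} Lemma \ref{lem:main} and Theorem \ref{thm:main} hold for any measurable rule satisfying \eqref{eq:project}.

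The \emph{model order} is $M_n:=|\D_n|$. With $\beta_N=\sum_{\bd\in\D_N}a_{\bd}\,\kappa(\bd,\cdot)$, the compressed estimator is
\begin{equation}\label{eq:ckis}
\hat I_N(\phi):=\frac1{S_N}\sum_{\bd\in\D_N}a_{\bd}\,\phi(\bd).
\end{equation}
As in \cite[Algorithm 2]{koppel}, the normalizer is the running sum of all weights.

\section{Bias and Memory}\label{sec:main}

We bound the worst-case bias
\begin{equation*}
B_N:=\sup_{|\phi|\le1}\E[\hat I_N(\phi)-I(\phi)].
\end{equation*}
Since $\phi$ may be replaced by $-\phi$, this quantity is unchanged by taking absolute values inside or outside the supremum.

\subsection{Assumptions}

\begin{assumption}\label{as:weights}
The test functions are measurable, and $\rho<\infty$.
\end{assumption}

\begin{assumption}\label{as:kernel}
The kernel is measurable, and $b:=\sup_{\x}\sqrt{\kappa(\x,\x)}<\infty$.
\end{assumption}

\begin{assumption}\label{as:G}
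For a finite constant $G$,
\begin{equation*}
\sup_{|\phi|\le1}\E[\hat I_N(\phi)-I_N(\phi)]\le\sup_{f\in\cF}\E[\hat I_N(f)-I_N(f)]+G .
\end{equation*}
\end{assumption}

Assumption \ref{as:G} is \cite[Assumption 3]{koppel}. The other two are implicit there. The bounds of \cite{koppel} involve $\rho$, its Appendix B takes $\kappa(\x,\x)=1$, and its kernel is characteristic, a notion defined in \cite{sriperumbudur} for bounded measurable kernels. We do not use the smoothness of $\phi$ or the moment conditions on $\kappa$ assumed in \cite{koppel}. The proof is the same if all suprema over $|\phi|\le1$ are restricted to smooth functions.

\subsection{The Bias Bound}

\begin{lemma}\label{lem:main}
Let $\mathcal{E}_N:=\sum_{n=1}^N\epsilon_n$. Under Assumptions \ref{as:weights}--\ref{as:G}, for all $N\ge1$,
\begin{equation}\label{eq:main}
B_N\le\min\Big\{\frac{2\mathcal{E}_N}{NZ},\,2b\Big\}+\frac{(4+2b)\rho}{N}+G .
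\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $R$ be a random variable with $|R|\le r$. Multiply the identity $1=U(2-U)+(1-U)^2$ by $R$, take expectations, and use \eqref{eq:var}:
\begin{equation}\label{eq:key}
\E[R]\le\E[RU(2-U)]+\frac{r\rho}{N}.
\end{equation}

\emph{Sampling error.} For $|\phi|\le1$, take $R=I_N(\phi)-I(\phi)$. Then $|R|\le2$ and $RU=\frac1N\sum_n\xi_n$, where $\xi_n:=w_n(\phi(\x_n)-I(\phi))$. Each $\xi_n$ has mean zero, is independent of $w_m$ for $m\ne n$, and satisfies $|\xi_n|\le2w_n$. Hence $\E[RU(2-U)]=-\E[\xi_1w_1]/N\le2\rho/N$, and \eqref{eq:key} gives
\begin{equation}\label{eq:sampling}
\E[I_N(\phi)-I(\phi)]\le\frac{4\rho}{N}.
\end{equation}

\emph{Compression error.} Take $R=\|\beta_N-\gamma_N\|_{\cH}/S_N$. Projections do not increase norms, so by \eqref{eq:update} both $\beta_N$ and $\gamma_N$ have norm at most $bS_N$. Thus $0\le R\le2b$. Also $\beta_N-\gamma_N=\sum_n(\beta_n-\tilde\beta_n)$, so $RU\le\mathcal{E}_N/(NZ)$ by \eqref{eq:project}. For $f\in\cF$,
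\begin{equation*}
\hat I_N(f)-I_N(f)=\langle f,\beta_N-\gamma_N\rangle/S_N\le R .
\end{equation*}
Since $U(2-U)\le\min\{2U,1\}$, inequality \eqref{eq:key} gives
\begin{equation}\label{eq:compression}
\E[\hat I_N(f)-I_N(f)]\le\min\Big\{\frac{2\mathcal{E}_N}{NZ},\,2b\Big\}+\frac{2b\rho}{N}.
\end{equation}
Adding \eqref{eq:sampling} and \eqref{eq:compression} and using Assumption \ref{as:G} proves \eqref{eq:main}.
\end{IEEEproof}

The main theorem of \cite{koppel} follows, with explicit constants.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:weights}--\ref{as:G} hold, let $\delta>0$, and put $C:=(4+2b)\rho+4b/Z$.

(i) If $\epsilon_n=\alpha^n$ with $\alpha\in(0,1)$, then for all $N\ge1$,
\begin{equation}\label{eq:geometric}
B_N\le\frac{\alpha}{1-\alpha}+\frac CN+G .
\end{equation}
In particular, $B_N\le\delta+G$ if $N\ge2C/\delta$ and $\alpha\le1/(1+2/\delta)$.

(ii) If $\epsilon_n=\epsilon>0$ and the memory is $\cM:=(c/\epsilon)^{2p}$ for a constant $c>0$, then for all $N\ge1$,
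\begin{equation}\label{eq:constant}
B_N\le\frac{cN}{\cM^{1/(2p)}}+\frac CN+G .
\end{equation}
In particular, $B_N\le\delta+G$ if
\begin{equation}\label{eq:window}
\frac{2C}{\delta}\le N\le\frac{\delta\,\cM^{1/(2p)}}{2c}.
\end{equation}
This range of $N$ requires $\cM\ge(4cC)^{2p}\delta^{-4p}$. Within it, if $\delta\le2c$, then $M_n\le\cM$ for all $n\le N$.

For test functions $|\phi|\le1$ that lie in $\cF$, both parts hold with $G=0$ and without Assumption \ref{as:G}.
\end{theorem}

\begin{IEEEproof}
The minimum in \eqref{eq:main} is at most $\mathcal{E}_N$ if $NZ\ge2$, and at most $4b/(NZ)$ otherwise. Therefore $B_N\le\mathcal{E}_N+C/N+G$. In case (i), $\mathcal{E}_N\le\alpha/(1-\alpha)$. In case (ii), $\mathcal{E}_N=N\epsilon=cN/\cM^{1/(2p)}$. In both cases the stated conditions make $\mathcal{E}_N$ and $C/N$ at most $\delta/2$.

Comparing the two ends of \eqref{eq:window} gives the requirement on $\cM$. If $\delta\le2c$, then \eqref{eq:window} gives $1\le N\le\cM^{1/(2p)}$, so $M_n\le n\le N\le\cM$. For $\phi\in\cF$, apply \eqref{eq:compression} directly with $f=\phi$.
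\end{IEEEproof}

\subsection{Comparison with the Original Statement}

Theorem \ref{thm:main} differs from the printed \cite[Theorem 1]{koppel} in three places.
\begin{enumerate}
\item The term $G$ appears in \cite[Lemma 1]{koppel} and in part (i), but is dropped without justification in part (ii). Section \ref{sec:example} shows that it must be kept.
\item The printed definition of $\rho$ is $\pi(g^2)/q(g^2)$. We use $\pi(g^2)/\pi(g)^2$, which is the quantity in \cite{agapiou} and at the end of \cite[Appendix A]{koppel}.
\item The printed memory is of order $\epsilon^{-1/(2p)}$, while the proof there uses $\epsilon^{-2p}$, as we do. For $\epsilon\le1$, the bias bound with the printed exponent is weaker and follows from \eqref{eq:constant}.
\end{enumerate}
The proof above also accounts for the random factor $1/S_N$ in the compression error, which is left out of \cite[(30)--(31)]{koppel}. This factor is why \eqref{eq:main} is stronger than the theorem. For geometric budgets, \eqref{eq:main} gives $B_N\le G+\cO(1/N)$, with no residual term $\alpha/(1-\alpha)$. For a constant budget it gives
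\begin{equation}\label{eq:uniform}
B_N\le\frac{2\epsilon}{Z}+\frac{(4+2b)\rho}{N}+G .
\end{equation}
Thus $\epsilon=Z\delta/4$ ensures $B_N\le\delta+G$ for \emph{every} $N\ge2C/\delta$.

\subsection{Unbounded Streams}

The proof of the main theorem is complete. Since \eqref{eq:uniform} has no upper limit on $N$, we add a memory bound that has none either. Suppose the pursuit begins each step by deleting the newest particle if the budget allows, and then continues as before. The error of that first deletion is $g(\x_n)\dist(\kappa(\x_n,\cdot),\cH_{\D_{n-1}})$. So \eqref{eq:project} still holds, and
\begin{equation}\label{eq:retain}
\x_n\in\D_n\ \Longrightarrow\ g(\x_n)\dist(\kappa(\x_n,\cdot),\cH_{\D_{n-1}})>\epsilon .
\end{equation}

\begin{theorem}\label{thm:memory}
Suppose $\cX$ lies in a ball of radius $T$, $g\le W$, and $\kappa$ is $L$-Lipschitz in each argument. Any pruning rule satisfying \eqref{eq:retain} has, for all $n$,
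\begin{equation*}
M_n\le\big(1+4TLW^2/\epsilon^2\big)^p .
\end{equation*}
\end{theorem}

The proof, given in the Appendix, is the packing argument of \cite{engel}. With \eqref{eq:uniform}, it gives bias at most $\delta+G$ for all $N\ge2C/\delta$ using $\cO(\delta^{-2p})$ particles.

The separate result \cite[Theorem 2]{koppel} asserts the order $\epsilon^{-2p}$ for the original order of deletions. Its proof verifies \eqref{eq:retain} at steps where the dictionary grows, but not at steps where $\x_n$ displaces older particles. We do not prove that version. Theorem \ref{thm:main} applies to the original order of deletions and depends on neither version.

\section{An Example}\label{sec:example}

We show that $G$ cannot be removed from \eqref{eq:constant}. When particles are close together, pruning favors the heavier ones, and a bounded test function can detect this. Take $\kappa(x,y)=e^{-2|x-y|}$ on $\mathbb{R}$. This kernel is characteristic and Lipschitz, has $b=1$, and is a symmetric probability density in $x-y$.

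\begin{proposition}\label{prop:example}
Let $\epsilon\in(0,1]$ and $\eta=\epsilon^2/100$. Let $\pi$ be uniform on $[0,\eta/3]\cup[2\eta/3,\eta]$, with $g=2$ on the left interval and $g=3$ on the right. Run the pursuit of Section \ref{sec:ckis} with constant budget $\epsilon$. Then Assumptions \ref{as:weights}--\ref{as:G} hold with $G=2$, and $B_N\ge3/20$ for all $N\ge2$.
\end{proposition}

\begin{IEEEproof}
The particles are almost surely distinct. For distinct $x,y\in[0,\eta]$, put $k=\kappa(x,y)$ and $s=\sqrt{1-k^2}$. Then $k\ge0.98$ and $0<s\le2\sqrt\eta=\epsilon/5$.

The first particle is kept, since its weight exceeds $\epsilon$. Suppose that at a later step the candidate dictionary has two particles, with weights $2\le a\le a'$. One of them is new, so $a\le3$. Their deletion errors are $as\le\epsilon$ and $a's$, so a particle of weight $a$ is deleted. The other is kept, since $\|\tilde\beta_n\|_{\cH}\ge2>\epsilon$. Its weight becomes $a'+ka\in(3,a+a']$.

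By induction, each $\D_n$ is a single particle with weight in $[2,S_n]$. Hence $|\hat I_N(\phi)|\le1$ for $|\phi|\le1$, and Assumption \ref{as:G} holds with $G=2$. The particle in $\D_2$ has weight above $3$, so it is never replaced. It lies in the left interval only if both of the first two particles do, which has probability $1/4$.

Let $\phi:\mathbb{R}\to[0,1]$ be smooth and compactly supported, equal to $1$ on the left interval and $0$ on the right. Then $\E[\hat I_N(\phi)]\le1/4$, whereas $I(\phi)=2/5$.
\end{IEEEproof}

With $\epsilon=N^{-2}$, the quantity $N\epsilon+1/N$ tends to zero while the bias stays at least $3/20$. Throughout this family the particles lie in $[0,1]$, and the kernel and the distribution of the weights are fixed. So no bound $\cO(N\epsilon+1/N)$ can hold with constants that depend only on these data. This includes the bound $N\epsilon+24\rho/N$ from which part (ii) is deduced in \cite{koppel}.

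\section{Conclusions}

The near consistency of compressed importance sampling follows from one identity for bounded ratios, applied once to the sampling error and once to the compression error. The only facts needed about the pruning step are that it respects its budget and does not increase the RKHS norm. Keeping the normalization in the analysis also shows that the bias depends on the average budget, so a fixed budget suffices for a stream of any length.

\appendix[Proof of Theorem \ref{thm:memory}]
Let $\x_i$ and $\x_j$, with $i<j\le n$, belong to $\D_n$. Deleted particles never return, so $\x_i\in\D_{j-1}$ and $\x_j\in\D_j$. By \eqref{eq:retain} and the Lipschitz condition,
\begin{equation*}
\epsilon^2<W^2\|\kappa(\x_j,\cdot)-\kappa(\x_i,\cdot)\|_{\cH}^2\le2LW^2\|\x_j-\x_i\| .
\end{equation*}
Hence the balls of radius $t=\epsilon^2/(4LW^2)$ around the particles of $\D_n$ are disjoint. They lie in a ball of radius $T+t$, so comparing volumes gives $M_n\le(1+T/t)^p$. \hfill$\blacksquare$

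\end{document}
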